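# Minimum Energy Broadcast and Multicast in Reciprocal Gaussian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study minimum-cost multicast, over all coding schemes, in a Gaussian network of $n$ single-antenna nodes. The cost is total transmit power and the noise powers are equal. The gains are static, known and reciprocal, but otherwise arbitrary. When every node is to receive the message, we show that a spectral partition formula gives the minimum energy per bit to within a factor $n^{o(1)}$. The same formula gives the capacity to within $n^{o(1)}$ when signal-to-noise ratios are at most polynomial in $n$. If $r$ nodes act only as relays, the factor becomes $(r+1)n^{o(1)}$, and a loss of order $r/\log r$ is unavoidable for this formula. A randomized algorithm computes these approximations in polynomially many arithmetic operations.**

## I. Introduction

With network coding [1], minimum-cost multicast over a network of packet links becomes a convex optimization problem [2], even when one transmission reaches several neighbors [2], [3]. Xi and Yeh [4] incorporate interference and power control. They model link capacity as a function of the signal-to-interference-plus-noise ratio (SINR), and give distributed algorithms for the case where this function is concave in the logarithm of the SINR.

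These results optimize within an architecture in which signals are decoded link by link. They leave open how much power multicast requires when nodes may also combine and forward undecoded signals. For general Gaussian networks, capacity is known to within an additive gap of order $n$ bits [5]–[7], and powers can be optimized efficiently within this approximation [8]. Such a gap gives no information at the rates a large network supports with moderate power. The general multiplicative gap in [5], for one receiver and individual power limits, is quadratic in the maximum degree. A polylogarithmic gap is known for diamond networks [9]. A recent preprint [10] reports that exact Gaussian network capacity is uncomputable.

For broadcast, where every node is a receiver, Marić and Yates [11] optimize schemes in which nodes decode before forwarding. Two results that allow all schemes are closest to ours. Jain, Kulkarni and Verdú [12] approximate the minimum energy per bit of regular and random fading networks. Haddad and Lévêque [13] determine the low-power capacity scaling of uniformly random line-of-sight networks. Their converse uses the norm of the gain matrix, and their scheme amplifies a signal back and forth between clusters. Both results rely on a homogeneous placement of nodes.

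In this work, we treat every static reciprocal network with known gains and equal noise powers. Let $H$ be the gain matrix. For a partition $\mathcal P$ of the nodes, let $H^{\mathcal P}$ be $H$ with all gains inside parts set to zero. We prove that the minimum total energy per broadcast bit is within a factor $n^{o(1)}$ of

$$\max_{|\mathcal P|\ge2}\ \frac{|\mathcal P|-1}{\|H^{\mathcal P}\|^2},$$

where $\|\cdot\|$ is the spectral norm. The factor does not depend on the gains. The scheme is half-duplex and needs only $n^{o(1)}$ channel uses per bit, so it also approximates capacity under a total power limit. We extend the result to multicast with $r$ pure relays, at an additional factor $r+1$.

The formula resembles the tree-packing condition of Tutte and Nash-Williams [14], [15], and its partition into single nodes corresponds to the converse in [13]. Our scheme borrows back-and-forth amplification from [13], recursion over cooperating clusters from [16], and over-the-air summation, as studied in [17]. The new task is to find the clusters, beams and gains without any geometry. We do so with a gain control algorithm, similar in spirit to the computation of Lewis weights [18], which exposes many star-shaped subnetworks that can operate simultaneously.

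## II. Problem Formulation

Each of the $n$ nodes owns one or two real coordinates of the channel

$$Y(t)=HX(t)+Z(t),\qquad H=H^\top,$$

where the noise coordinates are independent and standard normal. This includes a complex reciprocal channel $H_1+\mathrm iH_2$: after conjugation of the output, its real matrix is $\begin{pmatrix}H_1&-H_2\\-H_2&-H_1\end{pmatrix}$. All nodes know $H$.

A set $\mathcal W$ of terminals consists of a source $s$ and at least one receiver. The other $r=n-|\mathcal W|$ nodes are relays. We assume that the terminals are connected through nonzero gains. A node's input may be any function of its past outputs, of common randomness and, at the source, of the message.

Let $P^*(R)$ be the infimum of the average total powers at which $R$ bits per channel use can be delivered to all receivers with vanishing error probability. Let $C(P)$ be the capacity at total power $P$. The minimum energy per bit is $E^*=\inf_{R>0}P^*(R)/R$.

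Let $w(\mathcal P)$ count the parts of $\mathcal P$ that contain a terminal, and define

$$\Phi=\max_{w(\mathcal P)\ge2}\frac{w(\mathcal P)-1}{\|H^{\mathcal P}\|^2}.\tag{1}$$

For example, consider broadcast in a real network with unit gain between every two nodes. Then $H^{\mathcal P}$ has trace zero and one positive eigenvalue, so $2\|H^{\mathcal P}\|^2\ge\|H^{\mathcal P}\|_F^2\ge n(|\mathcal P|-1)$. Thus $\Phi\le2/n$, and our result gives $E^*\le n^{-1+o(1)}$. If nodes stay silent until they have decoded the message, the first decoder alone requires energy $2\ln2$ per bit. Point-to-point SINR links require $2(n-1)\ln2$, even with network coding.

Throughout, $L$ is the least odd integer with $2^L\ge8n$. We write $\tilde O(x)$ for $L^{O(1)}x$, and all implied constants are absolute. The Schatten $p$-norm is $\|\cdot\|_p$. We use Hölder's inequality for these norms and the fact that deleting the off-diagonal blocks of a matrix does not increase them [19].

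## III. The Partition Bound and Gain Control

We first bound the cost of an arbitrary code. Let $C$ be a set of nodes containing a receiver but not the source, and condition on the common randomness. Then $X_C(t)$ is a function of the past of $Y_C$.

For any matrix $\Lambda$, put $\xi(t)=(HX(t))_C-\Lambda X_C(t)$. The information about the message that $C$ gains at time $t$ is at most $h(\xi(t)+Z_C(t))-h(Z_C(t))$, which is at most $\frac12\mathbb E\|\xi(t)\|^2$ nats. By Fano's inequality, reliable codes of length $N$ satisfy

$$(2\ln2)N(R-o(1))\le\sum_t\mathbb E\|(HX(t))_C-\Lambda X_C(t)\|^2.\tag{2}$$

**Theorem 1:** Every network satisfies $P^*(R)\ge(2\ln2)\Phi R$. For infinitely many $r$, there is a reciprocal network with two terminals and $r$ relays in which $E^*=\Omega(\Phi r/\log r)$.

*Proof:* Apply (2) with $\Lambda=H_{CC}$ to the $w(\mathcal P)-1$ parts that contain a receiver but not the source. The right sides sum to at most $\|H^{\mathcal P}\|^2\sum_t\mathbb E\|X(t)\|^2$. This proves the first claim.

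For the second, put $h$ layers of $k=2^{h+1}$ real relays between the source and one receiver. Join consecutive layers of sizes $n_1,n_2$ completely, with gain $(n_1n_2)^{-1/2}$. If a partition separates the terminals, the source's part contains at least half of some layer and misses at least half of the next. Hence $\|H^{\mathcal P}\|\ge1/2$ and $\Phi\le4$.

Let $C$ consist of the receiver and, for each $\ell$, of $2^\ell$ independent uniform samples from relay layer $\ell$. Choose $\Lambda$ to predict the sum of each relay layer's inputs by the rescaled sum over its samples. (A related use of intermediate cuts appears in [9].) The mean squared prediction error for layer $\ell$ is at most $k2^{-\ell}\|X_\ell\|^2$.

The squared gains from a node of layer $\ell$ into $C$ sum to at most $\frac52\,2^\ell/k^2$. Those from the source sum to at most $2/k$. Each node hears at most two layers, so averaging (2) over $C$ gives $(2\ln2)R\le5P^*(R)/k$. Since $r=hk$, the claim follows. ∎

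Our scheme uses the following algorithm to set gains. It keeps the spectral norm bounded while giving half of the participants a substantial share of the dominant modes.

**Lemma 1:** Let $C_1,\dots,C_k\succeq0$ have order at most $2n$, with $k\le n$, and let $\lambda>0$. One can find $0<p_j\le4\lambda/k$ such that $S=\sum_jp_jC_j$ and $\rho_j=p_j\operatorname{tr}(C_jS^{L-1})$ satisfy

$$\operatorname{tr}S^L\le8k,\qquad\|S\|\le2,\qquad\operatorname{tr}S^{L-1}\le17k.$$

Moreover, either $\rho_j\ge1$ for at least $k/2$ indices, or one finds a set $J$ violating

$$\Big\|\sum_{j\in J}C_j\Big\|\ge|J|/\lambda.\tag{3}$$

*Proof:* Write $p_j=(4\lambda/k)(1+1/L)^{-z_j}$ with integers $z_j\ge0$. Start with the $z_j$ large enough that $\operatorname{tr}S\le1$. One index at a time, increment $z_j$ if $\rho_j>8$, and decrement it if $\rho_j<1$ and $z_j>0$.

To show termination, let $f(x)$ be $\operatorname{tr}S^L$ with $p_j$ replaced by $e^xp_j$. Write $e^xp_jC_j=S^{1/2}US^{1/2}$ with $0\preceq U\preceq I$. Then

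$$f'=L\operatorname{tr}(US^L),\qquad f''=f'+L\sum_{a=1}^{L-1}\operatorname{tr}(US^aUS^{L-a}).$$

In an eigenbasis of $S$, the weighted arithmetic–geometric mean inequality gives

$$0\le\operatorname{tr}(US^aUS^{L-a})\le\operatorname{tr}(U^2S^L)\le\operatorname{tr}(US^L).$$

Thus $0\le f''\le Lf'$, and $f'(0)=L\rho_j$. Since $2\le(1+1/L)^L<3$, a decrement raises $f$ by at most $2\rho_j$ and an increment lowers it by at least $\rho_j/2$. Each update therefore reduces $\operatorname{tr}S^L+3\sum_jz_j$ by at least 1. The algorithm stops after $O(kL\log(2+\lambda\sum_j\operatorname{tr}C_j))$ updates.

At termination, $\operatorname{tr}S^L=\sum_j\rho_j\le8k\le2^L$, so $\|S\|\le2$. Separating the eigenvalues below $1/2$ gives $\operatorname{tr}S^{L-1}\le16k+2n2^{1-L}\le17k$. If $J=\{j:z_j=0\}$ satisfies (3), then $4|J|/k\le\|S\|\le2$. All indices outside $J$ have $\rho_j\ge1$. ∎

## IV. Hierarchical Relaying Algorithms

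Fix $\varphi>0$. Call a partition *weak* if $\|H^{\mathcal P}\|^2<(|\mathcal P|-1)/\varphi$. We give a construction that either finds a weak partition or broadcasts with energy $n^{o(1)}\varphi$ per bit.

### A. Operations and Their Costs

We charge a protocol its total energy plus $\varphi$ for each channel use. An *operation* is a randomized map from variables held by nodes to new variables held by nodes, together with an input distribution having finite second moments.

An operation has *cost at most $c$* if, for every $\epsilon>0$ and all large $N$, some half-duplex protocol processes $N$ independent inputs with two guarantees. Its charge never exceeds $N(c+\epsilon)$. Its joint law of inputs and outputs is within total variation $\epsilon$ of $N$ independent applications of the map.

Similarly, *delivering a bit* at cost $c$ means delivering arbitrary $N$-bit strings with this charge and error probability at most $\epsilon$. Protocols use fresh common randomness. We need five rules.

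1. Local computation is free, and costs add under composition.
2. A common random choice among finitely many operations, independent of the input, has the average cost. To implement it, group the instances by the choice made.
3. A channel use with input $X$ costs $\mathbb E\|X\|^2+\varphi$. Each node stops before exceeding its mean energy by $N\epsilon/n$, which by the law of large numbers is rarely necessary.
4. Suppose an operation of cost $c$ has independent standard normal inputs, and each listener's output has squared correlation at least $\beta$ with its sender's input. Then all senders can simultaneously deliver a bit to their listeners at cost $O(c/\beta)$. Indeed, with independent Gaussian codebooks, each listener sees a memoryless channel with mutual information at least $-\frac12\log_2(1-\beta)$, and the channel coding theorem applies [20].
5. For $0<\eta\le1$, a real variable $V$ can be conveyed with $O(\eta^{-1/2})$ bits per instance, with conditionally unbiased error of variance at most $\eta\mathbb EV^2$. Round it at random to a neighboring multiple of $(\eta\mathbb EV^2)^{1/2}$ and use a unary code. Different senders round independently.

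Now partition the nodes into *cells*, each with a *leader*. The source leads its own cell. We call the partition *$c$-operable* if each of the following tasks has cost at most $c$, in total over all cells.

**(B)** Every leader delivers a bit to all nodes of its cell.

**(G)** Given a fixed vector $u$ and a random vector $V$ whose coordinates are held by their owners, the leader of each cell $j$ obtains $u_j^\top V_j+e_j$, where

$$\mathbb E[e\mid V]=0,\qquad\mathbb Eee^\top\preceq\operatorname{diag}\big(\mathbb EV_j^\top Q_jV_j\big)_j.\tag{4}$$

Here $Q_j\succeq0$ and $\operatorname{tr}Q_j\le\|u_j\|^2$. We require this for every $u$ and every law of $V$. The matrices $Q_j$ may depend on $u$, but not on that law.

Averaging $t$ repetitions divides the bound in (4) by $t$. The partition into single nodes is $0$-operable.

For Subsections B–E, fix a $c$-operable partition into $m\ge2$ cells and an integer $G\ge4$. We grow a forest on the cells in *phases*, starting with no edges, and call its components *groups*. A phase is run whenever the number $q$ of groups exceeds $\max\{1,2m/G\}$. Subsections B–D describe one phase. Put $\nu=q/m$, so that $2/G<\nu\le1$.

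### B. Beam Selection Algorithm (BS)

Let $\mathcal P$ be the partition of the nodes into groups. For a group or cell $j$, let $H_j$ denote the corresponding rows of $H^{\mathcal P}$.

*Step 1: Choose receiving cells.* At least $q/2$ groups have at most $G$ cells. Apply Lemma 1 to their matrices $H_j^\top H_j$, with $\lambda=2\varphi$.

Suppose it returns a set $J$ violating (3). If $J$ contains all groups, then $\mathcal P$ is weak, since $q/2\le q-1$. Otherwise merge the groups outside $J$ into one part. The rows of that part form the transpose of a submatrix of the rows of $J$. The new partition therefore has squared norm at most $2\|\sum_JH_j^\top H_j\|<|J|/\varphi$, and it is weak. In either case we stop.

If there is no violation, $K_0=(8\varphi/k)S^{L-1}$ has trace at most $136\varphi$, and at least $q/4$ of these groups satisfy $\operatorname{tr}(H_jK_0H_j^\top)\ge1$. From each, choose one cell with $\operatorname{tr}(H_jK_0H_j^\top)\ge1/G$. Taking traces against $K_0$ shows that the chosen cells satisfy (3), for every subset, with $\lambda=136G\varphi$.

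*Step 2: Limit interference.* Apply Lemma 1 to the chosen cells with this $\lambda$. Set $\tilde H_j=\sqrt{p_j}H_j$ and $K=S^{L-1}$. Then

$$p_j=O(G\varphi/q),\qquad\Big\|\sum_j\tilde H_j^\top\tilde H_j\Big\|\le2,\qquad\operatorname{tr}K\le17q,\tag{5}$$

and at least $q/8$ cells have $\operatorname{tr}(\tilde H_jK\tilde H_j^\top)\ge1$.

*Step 3: Choose beams.* Draw $x\sim N(0,K)$. Independently color each group red or blue with equal probabilities, and let $x^b$ be $x$ with its red coordinates set to zero.

For each of the cells just found, $\|\tilde H_jx\|^2\ge1/2$ with probability at least $1/12$, by the Paley–Zygmund inequality. The matrix $\tilde H_j$ vanishes on the cell's own group, and exchanging the colors of the other groups exchanges the red and blue contributions. So with probability at least $1/48$, the cell is red and $\|\tilde H_jx^b\|^2\ge1/8$.

Let $\mathcal J$ be the set of chosen cells with these two properties. Since $|\mathcal J|\le q$, Markov's inequality shows that $|\mathcal J|=\Omega(q)$ and $\|x\|^2=O(q)$ hold together with probability $\Omega(1)$. Fix such an outcome.

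Let $\mathcal I$ be the set of all blue cells. For $i\in\mathcal I$, write $x_i=\xi_iu_i$ with $\|u_i\|=1$. For $j\in\mathcal J$, let $u_j$ be the unit vector in the direction of $\tilde H_jx^b$. Define $M_{ji}=u_j^\top\tilde H_{ji}u_i$.

*Step 4: Balance the beams.* We have $(M\xi)_j^2\ge1/8$ and $\|\xi\|^2=O(q)$. Hence the matrices $M_j^\top M_j$ formed from the rows of $M$ satisfy (3) with some $\lambda=O(q)$. Lemma 1 gives weights $\tilde p_j=O(1)$. Put

$$\alpha_j=(p_j\tilde p_j)^{1/2},\qquad A_{ji}=\alpha_ju_j^\top H_{ji}u_i,\qquad B=A(A^\top A)^{(L-1)/2}.$$

The squared norm of row $j$ of $B$ is the quantity $\rho_j$ of this last application. With $\bar\alpha=\max_j\alpha_j$, we conclude that

$$\bar\alpha^2=O(G\varphi/q),\quad\operatorname{tr}(A^\top A)^L\le8q,\quad\|B_j\|\ge1\text{ for }\Omega(q)\text{ rows}.\tag{6}$$

### C. Back-and-Forth Amplification Algorithm (BA)

We next realize $B$ as a channel between leaders. Let $\hat A$ be the symmetric matrix on $\mathcal J\cup\mathcal I$ with off-diagonal blocks $A,A^\top$ and zero diagonal blocks. Since $L$ is odd, $\hat B=\hat A^L$ has the same form, with blocks $B,B^\top$.

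Suppose the leaders hold a vector $v$ with $\mathbb Evv^\top=\Sigma$. One *round* has four steps.

1. By (B) and rule 5 with $\eta=1/L$, each leader gives its cell a rounded value $\tilde v_h$.
2. Each blue cell $i$ transmits $\bar\alpha\nu^{-1/2}\tilde v_iu_i$. Each cell $j\in\mathcal J$ multiplies what it hears by $\alpha_j\nu^{1/2}/\bar\alpha$.
3. Each cell $j\in\mathcal J$ transmits $\alpha_j\nu^{-1/2}\tilde v_ju_j$. Each blue cell multiplies what it hears by $\nu^{1/2}$.
4. By averaging $L$ repetitions of (G), each leader estimates the inner product of its cell's observation with $u_h$. These estimates form $v^+$.

The scaled observations equal $F\tilde v$, for a fixed matrix $F$, plus independent noises of variance at most $\nu$. By reciprocity, step 3 uses the transpose of the gains in step 2. Hence (5) and $\tilde p_j=O(1)$ give $\|F\|=O(1)$. Also, if $F_h$ denotes the rows of $F$ in cell $h$, then $u_h^\top F_h$ is row $h$ of $\hat A$.

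It follows that $\mathbb E[v^+\mid v]=\hat Av$ and $\mathbb Ev^+v^{+\top}\preceq\mathcal T(\Sigma)+2\nu I$, where $\tilde\Sigma=\Sigma+L^{-1}\operatorname{diag}\Sigma$ and

$$\mathcal T(\Sigma)=\hat A\tilde\Sigma\hat A+L^{-1}\operatorname{diag}\big(\operatorname{tr}(Q_hF_h\tilde\Sigma F_h^\top)\big)_h.\tag{7}$$

The map $\mathcal T$ is linear and preserves the semidefinite order. With $\mathcal T^*$ its adjoint, set

$$\Theta=2\nu\sum_{\tau=0}^{L-1}\mathcal T^\tau(I),\qquad D=\nu\sum_{\tau=0}^{L-1}(\mathcal T^*)^\tau(I).$$

A *run* consists of $L$ rounds. Its output $y$ satisfies

$$\mathbb E[y\mid v]=\hat Bv,\qquad\mathbb Eyy^\top\preceq\mathcal T^L(\Sigma)+\Theta.\tag{8}$$

**Lemma 2:** We have $\operatorname{tr}\mathcal T^L(I)=O(q)$ and $\operatorname{tr}\Theta=2\operatorname{tr}D=O(Lq)$. A run costs

$$\tilde O\big(c+G^3\varphi\,(1+\operatorname{tr}(D\Sigma)/q)\big).\tag{9}$$

*Proof:* By (6), $\|\hat A\|_{2L}^2\le(16q)^{1/L}$. Since $F$ has at most $m\le2^L$ columns, $\|F\|_{2L}=O(1)$. Since $\operatorname{tr}Q_h\le1$, the entry $\operatorname{tr}(Q_hF_h\tilde\Sigma F_h^\top)$ is at most the norm of the $h$th diagonal block of $F\tilde\Sigma F^\top$. Hölder's inequality therefore gives, for $\Sigma\succeq0$ and $0\le\tau<L$,

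$$\|\mathcal T(\Sigma)\|_{L/(\tau+1)}\le\big(1+O(1/L)\big)(16q)^{1/L}\|\Sigma\|_{L/\tau},$$

where $L/0=\infty$. Starting from $\|I\|=1$, we obtain $\|\mathcal T^\tau(I)\|_{L/\tau}=O(q^{\tau/L})$. Hence $\operatorname{tr}\mathcal T^\tau(I)=O(q^{\tau/L}m^{1-\tau/L})$ for $\tau\le L$. This proves the trace bounds, because $\nu m=q$.

Steps 1 and 4 cost $\tilde O(c)$. Over a run, steps 2 and 3 take $2L$ channel uses and expected energy at most

$$2\bar\alpha^2\nu^{-1}\sum_{\tau<L}\operatorname{tr}(\mathcal T^\tau(\Sigma)+\Theta)\le2\bar\alpha^2\nu^{-2}\big(\operatorname{tr}(D\Sigma)+L\operatorname{tr}\Theta\big).$$

Finally, $\bar\alpha^2\nu^{-2}=O(G^3\varphi/q)$. ∎

We also record the structure of the noise. By (7), $\mathcal T(\Sigma)-\hat A\Sigma\hat A$ is a finite sum of maps $\Sigma\mapsto(b^\top\Sigma b)aa^\top$. Such sums are closed under composition with each other and with $\Sigma\mapsto\hat A\Sigma\hat A$. Thus, for a fixed finite family of vector pairs,

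$$\mathcal T^L(\Sigma)=\hat B\Sigma\hat B+\sum_{(a,b)}(b^\top\Sigma b)\,aa^\top.\tag{10}$$

### D. Star Selection Algorithm (SS)

Consider real variables split into disjoint lists $V_h$. An *accurate summation* gives one node, for each $h$, the sum of the entries of $V_h$ plus an error $e_h$. The errors must satisfy (4) with matrices $Q_h\succeq0$ whose diagonal entries are at most $1/(4L)$ and which do not depend on the input law. Conveying single variables by rule 5 with $\eta=1/(4L)$ is an example. From now on, we identify each cell with its leader.

**Lemma 3:** There are vertex-disjoint stars, with centers in $\mathcal I$ and a total of $\Omega(q/L)$ leaves in $\mathcal J$, for which each of the following has cost $\tilde O(c+G^3\varphi)$.

- *(Down)* Every center delivers a bit to its leaves.
- *(Up)* The centers obtain an accurate summation of variables held by their leaves.

*Proof:* *Selection.* Sort the squared entries of a row with $\|B_j\|\ge1$ and split them into dyadic ranges of ranks. For some power of two $\kappa\le n$, at least $\kappa$ entries satisfy

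$$B_{ji}^2\ge1/(\kappa L).\tag{11}$$

By (6), one value of $\kappa$ works for $\Omega(q/L)$ rows. Select each blue cell as a center independently with probability $1/\kappa$, and let $\Pi$ be the coordinate projection onto the centers. Each of these rows has a center satisfying (11) with probability at least $1/2$. So with probability at least $1/3$, at least a quarter of them do.

Define

$$W=(\mathcal T^*)^L(\kappa\Pi)+D,\qquad\Xi=\mathcal T^L(\kappa\Pi)+\Theta.$$

We have $\mathbb E\kappa\Pi\preceq I$. By Lemma 2 and Markov's inequality, with probability at least $5/6$,

$$\operatorname{tr}W+\operatorname{tr}\Xi+\kappa\operatorname{tr}(\Pi\Theta)+\kappa\operatorname{tr}(\Pi D)=O(Lq).\tag{12}$$

Fix an outcome with both properties. At least half of the rows that have a center then satisfy $W_{jj}+\Xi_{jj}=O(L^2)$. Make each such row a leaf of one center satisfying (11).

*Down.* Let the centers input independent normal variables of variance $\kappa$. By (8) and (11), each leaf's output has squared correlation $\Omega(L^{-3})$ with its center's input. Rule 4, (9) and (12) give the claim.

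*Up.* Let leaf $j$ hold $V_j$. For a center $i$, let $w^{(i)}$ have entries $V_j/B_{ji}$ at its leaves and zeros elsewhere. Then $(\hat Bw^{(i)})_i$ is the desired sum. Set

$$\ell_i=\kappa^{-1}\mathbb E\,w^{(i)\top}Ww^{(i)},\qquad\gamma_i=\Theta_{ii},\qquad v^{(i)}=(\gamma_i/\ell_i)^{1/2}w^{(i)}.$$

Since $W\succeq\nu I$, a star with $\ell_i=0$ has zero input and may be omitted. By (11), $\ell_i$ is the expectation of a fixed positive semidefinite form in the star's variables, with diagonal entries $O(L^3)$.

We serve the stars in several passes. Let $\mathcal A$ be the set of centers not yet served. Draw independent common signs $\sigma_i$, and perform a run on $v=\sum_{i\in\mathcal A}\sigma_iv^{(i)}$. The run is designed for the law of $v$ given $\sigma$, as rule 2 permits. Averaged over the signs, the input has second moment $\bar\Sigma=\sum_{\mathcal A}\mathbb Ev^{(i)}v^{(i)\top}$, and

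$$\operatorname{tr}(W\bar\Sigma)=\kappa\sum_{\mathcal A}\gamma_i=O(Lq)\tag{13}$$

by (12). As $D\preceq W$, the pass costs $\tilde O(c+G^3\varphi)$.

Put $\pi_i=(\mathcal T^L(\bar\Sigma)+\Theta)_{ii}$. The definition of $W$ and (13) give $\sum_{\mathcal A}\pi_i\le2\sum_{\mathcal A}\gamma_i$. Declare $i$ served if $\pi_i\le4\gamma_i$. This at least halves the total $\gamma$-weight of $\mathcal A$. Since $\gamma_i\ge2\nu$ and $\operatorname{tr}\Theta=O(Lq)$, there are $O(L)$ passes.

It remains to bound the errors jointly. For $i\in\mathcal A$, write

$$\varepsilon_i=\sigma_iy_i-(\hat Bv^{(i)})_i=\sum_{h\in\mathcal A\setminus\{i\}}\sigma_i\sigma_h(\hat Bv^{(h)})_i+\sigma_i(y-\hat Bv)_i.$$

The first term has mean zero given $V$. The second has mean zero given $(V,\sigma)$, so the two terms are uncorrelated.

Fix a vector $t$ supported on $\mathcal A$. The products $\sigma_i\sigma_h$ for distinct unordered pairs are orthonormal. The first term therefore contributes at most $2\sum_it_i^2(\hat B\bar\Sigma\hat B)_{ii}$ to $\mathbb E(t^\top\varepsilon)^2$. By (8) and (10), the second contributes at most

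$$\sum_{(a,b)}\mathbb E\Big[\Big(\sum_h\sigma_hb^\top v^{(h)}\Big)^2\Big(\sum_i\sigma_it_ia_i\Big)^2\Big]+\sum_it_i^2\gamma_i.$$

The fourth moment of a sum with random signs is at most three times its squared variance. Conditioning on $V$ and using Cauchy–Schwarz bounds each expectation by $3(b^\top\bar\Sigma b)\sum_it_i^2a_i^2$. Using (10) again, we conclude that $\mathbb E\varepsilon\varepsilon^\top\preceq3\operatorname{diag}(\pi_i)$.

A served center outputs $(\ell_i/\gamma_i)^{1/2}\sigma_iy_i$. Different passes are independent given $V$, so the output errors are conditionally unbiased with second moment matrix at most $12\operatorname{diag}(\ell_i)$. Averaging $O(L^4)$ repetitions yields an accurate summation. ∎

### E. Cell Merging Algorithm (CM)

Each phase adds the edges of its stars to the forest. The leaves lie in distinct red groups and the centers lie in blue groups. Hence no cycle is created, and $q$ falls by $\Omega(q/L)$. After $O(L^2)$ phases, at most $\max\{1,2m/G\}$ groups remain. These become the new cells. Each is led by one of its old leaders, and the source remains a leader.

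**Lemma 4:** The new partition is $\tilde O(c+G^3\varphi)$-operable.

*Proof:* *Bit delivery in subtrees.* Take any vertex-disjoint rooted subtrees of the forest. We claim that all roots can deliver a bit to their subtrees at cost $\tilde O(c+G^3\varphi)$.

Orient the edges away from the roots. In each star, at most one edge points toward the center. Give its leaf a standard normal input in Up, and give the other leaves input zero. By rule 4, this carries a bit over all such edges of one phase. Down carries a bit over the outward edges. Thus one Up code and one Down code per phase carry a block of bits over every oriented edge.

Split each message into $n$ blocks and pipeline them through $2n$ such periods. This at most doubles the cost per bit, and proves the claim. Applying it to the whole trees, followed by the old task (B), gives the new task (B).

*Summation in trees.* For (G), first apply the old task (G), averaged $4L$ times. We must then add the results within each tree.

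Decompose each tree recursively by deleting a centroid, a vertex whose removal leaves components of at most half the size. There are at most $L-2$ levels, and the subtrees at one level are disjoint. We process the levels from the bottom up. The *target* of a subtree is its vertex adjacent to the parent centroid, or the new leader if the subtree is a whole tree.

Suppose a subtree has centroid $z$, and the sums of its child subtrees have reached their targets. For each phase in which $z$ is a center, use Up to add the values held by its leaves in this subtree. Unused leaves input zero. For each phase in which $z$ is a leaf whose center lies in this subtree, convey the center's value by Down and rule 5. Then $z$ adds these results to its own value.

Each edge belongs to one phase, so these operations involve disjoint lists of variables. Together they form one accurate summation. Now convey each result from the centroid to the target, using the claim above and rule 5. This is a second accurate summation. All subtrees at one level are processed together, so the total cost is $\tilde O(c+G^3\varphi)$.

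*Accumulated error.* At every stage, the current variables have the form $u_C^\top V_C+e_C$ for disjoint node sets $C$. Suppose their errors satisfy (4) with $\operatorname{tr}Q_C\le\theta\|u_C\|^2$. Initially this holds with $\theta=\eta$, where $\eta=1/(4L)$.

Adding errors over disjoint lists preserves a diagonal covariance bound. The fresh errors of an accurate summation are uncorrelated with the old ones. Suppose such a summation has matrix $Q$ on a list, and let $U$ have the disjointly supported vectors $u_C$ of that list as columns. Then (4) holds for the union with the matrix

$$(1+\eta)\bigoplus_CQ_C+UQU^\top.$$

Its trace is at most $((1+\eta)\theta+\eta)\sum_C\|u_C\|^2$, and it does not depend on the input law. Each summation thus multiplies $1+\theta$ by at most $1+\eta$. At the end, $\theta\le(1+\eta)^{2L}-1<1$, as (G) requires. ∎

### F. Cost of the Algorithms

Iterating BS, BA, SS and CM yields the main result.

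**Theorem 2:** There is a function $\Gamma=2^{O(\sqrt{L\log L})}=n^{o(1)}$, depending only on $n$, such that every reciprocal network and multicast session of Section II satisfy

$$(2\ln2)\,\Phi R\le P^*(R)\le(r+1)\,\Gamma\,\Phi R\qquad\text{for }0<R\le1/\Gamma.$$

Half-duplex codes achieve the upper bound. Consequently,

$$(2\ln2)\,\Phi\le E^*\le(r+1)\,\Gamma\,\Phi,$$

and for every $P>0$,

$$\frac1\Gamma\min\Big\{1,\frac P{(r+1)\Phi}\Big\}\le C(P)\le\min\Big\{\frac P{(2\ln2)\Phi},\ \log_2(1+\|H\|^2P)\Big\}.$$

Let $h_{\max}$ and $h_{\min}$ be the largest and smallest magnitudes of nonzero entries of $H$. A randomized algorithm finds the cells, beams and gains of such a scheme, together with a number $\hat E$ satisfying $E^*\le\hat E\le(r+1)\Gamma\Phi$. Its expected number of real arithmetic operations, including square roots and random samples, is polynomial in $n$ and $\log(h_{\max}/h_{\min})$.

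*Proof:* *Broadcast for a given $\varphi$.* Take $G=2^{1+\lceil\sqrt{L\log_2L}\rceil}$ and start from single nodes. Unless a weak partition is found, $t\le\lceil\sqrt{L/\log_2L}\rceil$ applications of Lemma 4 leave one cell, led by the source. Its task (B) has cost at most $tL^{O(t)}G^3\varphi$. This is less than $\Gamma_0\varphi$ for a nondecreasing function $\Gamma_0=2^{O(\sqrt{L\log L})}$.

By the definition of the charge, a bit takes at most $\Gamma_0\varphi$ energy and $\Gamma_0$ channel uses. Padding with silence achieves every rate $R\le1/\Gamma_0$ with power at most $\Gamma_0\varphi R$.

*Removing relays.* If we find a weak partition with all terminals in one part, delete the other parts and restart on the remaining network. We show that for $\varphi\ge16(r+1)\Phi$, no other kind of weak partition can occur.

Let $D_1,D_2,\dots$ be the node sets deleted so far. The gains between $D_a$ and the nodes that remained after its deletion have squared norm less than $|D_a|/\varphi$. Place these blocks in a matrix $\Delta$, in the disjoint row sets $D_a$. Then $\|\Delta\|^2\le r/\varphi\le1/(16\Phi)$.

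Suppose the remaining network has a weak partition $\mathcal P$ with $w=w(\mathcal P)\ge2$. We have $|\mathcal P|-1\le(r+1)(w-1)$. Adding the parts $D_a$ gives a partition $\mathcal Q$ of the original network with

$$\|H^{\mathcal Q}\|<\sqrt{\frac{|\mathcal P|-1}\varphi}+2\|\Delta\|\le\frac34\sqrt{\frac{w-1}\Phi}.$$

This contradicts (1). The construction therefore succeeds on a subnetwork containing all terminals.

*Finding $\varphi$.* We have $(2nh_{\max})^{-2}\le\Phi\le n/h_{\min}^2$. Start $\varphi$ at the lower end. Whenever a weak partition separates terminals, double $\varphi$ and restore all nodes. The process ends with $\varphi\le32(r+1)\Phi$. Take $\hat E=\Gamma_0\varphi$ and $\Gamma=32\Gamma_0$.

Each use of Lemma 1 makes polynomially many updates. The random choices in BS and SS succeed with constant probability, and success can be checked. The matrices $Q_h$ are given by the explicit recursion in Lemma 4, which calls the preceding level once. This proves the operation count.

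Theorem 1 supplies the lower bounds on power. The remaining bound on $C(P)$ holds because a receiver has at most two real coordinates and received signal power at most $\|H\|^2P$. ∎

For broadcast, $r=0$. The two bounds on $E^*$ then differ by $n^{o(1)}$ for all gains. The bounds on capacity differ by at most $\Gamma\log_2(2+\|H\|^2P)$, which is $n^{o(1)}$ when $\|H\|^2P$ is at most polynomial in $n$. By Theorem 1, the factor $r+1$ cannot be replaced by $(r+1)^{1-\epsilon}$ for any $\epsilon>0$.

## V. Conclusion

In every static reciprocal Gaussian network with known gains and equal noise powers, the partition formula (1) determines the minimum total energy per broadcast bit to within $n^{o(1)}$. A half-duplex scheme attains this energy at rate $n^{-o(1)}$. For multicast with $r$ relays, the guarantee weakens by a factor $r+1$, which is nearly best possible for this formula.

The scheme is designed centrally and assumes coherent transmission. Its constants are large, and we make no claim about delay or decoding complexity. We do not know whether $\Gamma$ can be made polylogarithmic, or whether comparably sharp formulas exist for individual power limits or for sessions with many relays.

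## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] D. S. Lun, N. Ratnakar, M. Médard, R. Koetter, D. R. Karger, T. Ho, E. Ahmed, and F. Zhao, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] Y. Wu, P. A. Chou, and S.-Y. Kung, "Minimum-energy multicast in mobile ad hoc networks using network coding," *IEEE Trans. Commun.*, vol. 53, 2005.

[4] Y. Xi and E. M. Yeh, "Distributed algorithms for minimum cost multicast with network coding in wireless networks," in *Proc. NetCod*, 2006.

[5] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

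[7] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode-forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] F. Parvaresh and R. Etkin, "Efficient capacity computation and power optimization for relay networks," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] "The uncomputability of Gaussian network capacity," preprint, arXiv:2612.51166.

[11] I. Marić and R. D. Yates, "Cooperative multihop broadcast for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 22, 2004.

[12] A. Jain, S. R. Kulkarni, and S. Verdú, "Multicasting in large wireless networks: Bounds on the minimum energy per bit," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] S. Haddad and O. Lévêque, "On the broadcast capacity scaling of large wireless networks at low SNR," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

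[14] W. T. Tutte, "On the problem of decomposing a graph into n connected factors," *J. London Math. Soc.*, vol. 36, 1961.

[15] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[16] A. Özgür, O. Lévêque, and D. N. C. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[17] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[18] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. ACM STOC*, 2015.

[19] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
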